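# Robust change point tests with transformations chosen from the unordered sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cusum test based on a bounded transformation needs a standardization, a truncation constant and a shape for the transformation. In practice these are chosen after looking at the data. We ask whether, under serial dependence, the transformation may be an arbitrary function of the unordered sample. For regenerative processes we show that the usual Bessel bridge critical values remain valid, even conditionally on the unordered sample, without any smoothness, consistency or complexity condition. We also show that GARCH and invertible ARMA processes with regular innovation densities are regenerative. For mixing Markov chains we obtain an exact dichotomy. If the law of two successive observations is not singular with respect to the product of its marginals, every nondegenerate choice is valid. Otherwise some choice with values ±1 rejects the true null hypothesis with probability tending to one.

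## 1. Introduction

A common way to make a change point test robust is to bound the observations before summing them. Hušková and Marušiaková (2012) use M-residuals of dependent data. Dürre and Fried (2019) give a general version which covers changes in location, scale and cross dependence. Their test starts from a $p$-dimensional series $X_1,\dots,X_T$ and transformed values $Y_t\in\mathbb R^s$ with mean $\bar Y$. It uses

$$S_T(x)=\frac1{\sqrt T}\sum_{t\le Tx}(Y_t-\bar Y),\qquad 
\hat U=\frac1T\sum_{t,u=1}^T(Y_t-\bar Y)(Y_u-\bar Y)^\top k\Big(\frac{t-u}{b_T}\Big),$$

$$W_T^2(x)=S_T(x)^\top\hat U^{-1}S_T(x),\qquad M_T=\sup_{0\le x\le1}W_T^2(x).$$

Stationarity is rejected if $M_T$ exceeds the $(1-\alpha)$-quantile $q_\alpha$ of $\sup_x|B(x)|^2$, where $B$ is a standard $s$-dimensional Brownian bridge.

Dürre and Fried take $Y_t=\Psi(D_{\hat\sigma}^{-1}[X_t-\hat\mu])$, with a fixed bounded $\Psi$ and marginal location and scale estimators such as median and MAD. Most of their technical work shows that this standardization is negligible. For that they assume $\sqrt T$-consistency and two derivatives of $\Psi$ outside certain exceptional sets.

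Their practical advice involves further choices. The truncation constant should match the tails, skewed positive data may call for logarithms, and a projection test needs a direction. Like the median and the MAD, all of these can be read off a histogram or a scatter plot, which hides the time order. This suggests the following question.

> Does the test keep its level if the whole transformation is chosen, in any way whatsoever, from the unordered sample?

For independent data the time order is uniformly distributed given the unordered sample. This is the basis of the adaptive tests of Hogg, Fisher and Randles (1975). Biggs, Schrab and Gretton (2023) use it to learn kernels, and Song (2026) reviews its use in change point analysis under exchangeability. Under serial dependence the order is no longer uniform. Moreover, $Y_t$ depends on the whole sample, so it is unclear what $\hat U$ estimates.

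We show that the answer is nevertheless positive for the standard time series models, with no modification of the test. Mixing is not the deciding property, since the answer is negative for some 1-dependent sequences. For mixing Markov chains we give a necessary and sufficient condition.

We mention some related approaches. Estimated functions are usually handled by assuming that they converge and lie in a Donsker class (van der Vaart and Wellner, 2007). Francq, Trapani and Zakoïan (2025) study particular data driven weights for cusum tests in time series. We know of no earlier result for dependent data that permits an unrestricted choice.

Rearranging the cycles of a Markov chain is an idea of Diaconis and Freedman (1980). Bertail and Clémençon (2006) resample such cycles, and Kirch (2007) permutes blocks to calibrate change point tests. De Bernardini, Gallesco and Popov (2018) compare the unordered sample of a nearly independent Markov chain with an independent sample. Our question concerns the information that the unordered sample carries about the order. One step of the answer uses the bound of Han and Niles-Weed (2024) for permutation mixtures.

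Section 2 states the assumptions and results, Section 3 applies them to specific models and tests, and Section 4 summarizes. The proofs are in the appendix.

## 2. Theoretical results

We call a sequence of random transformations **order-blind** if

$$\Psi_T(x)=\psi_T(x;X_1,\dots,X_T;\xi)\in\mathbb R^s,$$

where $\psi_T$ is measurable and symmetric in $X_1,\dots,X_T$, and $|\psi_T|\le K$. Here $\xi$ is an optional randomization independent of the series, and $K$ and $s$ do not depend on $T$. We put $Y_t=\Psi_T(X_t)$. Let $\mathcal M_T$ be the σ-field generated by the unordered sample and $\xi$.

The following assumption is in force throughout.

**Assumption 1.** The kernel $k:\mathbb R\to[0,1]$ is even, vanishes outside $(-1,1)$ and has $k(0)=1$. It is absolutely continuous with a derivative of bounded variation. The bandwidth is deterministic, with $b_T\to\infty$ and $b_T/T\to0$.

This includes the Bartlett and Parzen kernels and the flat-top kernel used by Dürre and Fried. Their assumption of a nonsingular long run covariance is replaced by its sample counterpart

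$$\|\hat U^{-1}\|=O_P(1).\tag{1}$$

If $\hat U$ is singular, we set $\|\hat U^{-1}\|=\infty$ and $W_T^2=0$.

**Definition.** A process **admits free choice** if every order-blind sequence satisfying (1), in any fixed dimension $s$, fulfils

$$W_T^2\xrightarrow{w}|B|^2\ \text{ in }D[0,1],\qquad P(M_T>q_\alpha\mid\mathcal M_T)\xrightarrow{P}\alpha .$$

**Remark 1.** Neither $\Psi_T$ nor $\hat U$ has to converge. The conditional statement allows even the decision to run the test to depend on the unordered sample. Boundedness cannot simply be dropped. For independent continuous data, $\sqrt T$ times the indicator of the largest observation satisfies (1) but has no Brownian limit.

**Assumption 2.** On a possibly enlarged probability space there are finite random times $0\le\tau_0<\tau_1<\dots$ such that the cycles $(X_{\tau_{i-1}+1},\dots,X_{\tau_i})$, $i\ge1$, are independent and identically distributed. They are independent of the initial piece $(X_1,\dots,X_{\tau_0})$, and their length $L$ satisfies $EL^2<\infty$.

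**Theorem 1.** *Every process satisfying Assumption 2 admits free choice.*

For a stationary process let $\pi$ be the law of $X_0$ and $\pi_2$ the law of $(X_0,X_1)$. Put

$$\beta_h=\sup_A|P((X_0,X_h)\in A)-(\pi\otimes\pi)(A)|.$$

For a Markov chain these are the coefficients of absolute regularity. The next theorem is our main result.

**Theorem 2.** *Let $(X_t)$ be a stationary Markov chain with $\sum_h h\beta_h<\infty$. It admits free choice if and only if $\pi_2$ is not singular with respect to $\pi\otimes\pi$. More precisely:*

*a) If $\pi_2$ is not singular, the chain admits free choice. For this $\sum_h\beta_h<\infty$ suffices.*

*b) If $\pi_2$ is singular, there is an order-blind $\Psi_T$ with values $\pm1$ which satisfies (1) and for which $M_T\to\infty$ in probability. It does not depend on the kernel or the bandwidth. This part does not need the Markov property.*

**Remark 2.**

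- Part a) does not follow from Theorem 1 by the usual splitting of Athreya and Ney (1978) and Nummelin (1978). Splitting gives independent cycles under a one-step minorization, which can fail even for chains with a transition density (Kendall and Montana, 2002). A minorization in several steps is not enough, since the chains in b) have one too.
- In case b) consistency of the transformation does not help. Let $b_T=o(\sqrt T)$ and let $\Psi$ be a fixed bounded scalar function for which (1) holds and $S_T$ and $\hat U$ are tight. Adding $(b_T\sqrt T)^{-1/2}\Psi_T$ changes $\Psi$ uniformly by $o(1)$ and $\hat U$ by $o(1)$, but makes $\sup|S_T|$ diverge.

GARCH and ARMA observations are in general not Markov of any finite order. They are covered by the next assumption.

**Assumption 3.** The process $(\lambda_t,X_t)_{t\in\mathbb Z}$ is stationary, with $\lambda_t$ in a closed subset $\Lambda$ of a finite dimensional normed space. Given $(\lambda_u)_{u\le t}$ and $(X_u)_{u<t}$, the observation $X_t$ has a Lebesgue density $f(x\mid\lambda_t)$, where $f$ is jointly continuous. Furthermore $\lambda_{t+1}=\Phi(\lambda_t,X_t)$, and for some $\rho<1$, $a>0$ and $C_0<\infty$:

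a) $|\Phi(\lambda,x)-\Phi(\lambda',x)|\le\rho|\lambda-\lambda'|$;

b) $\int\inf_{\lambda\in A}f(x\mid\lambda)\,dx\ge1-C_0\operatorname{diam}A$ for all nonempty compact $A\subset\Lambda$;

c) there are i.i.d. variables $e_t$ and functions $h_j$ with $E|\lambda_t-h_j(e_{t-1},\dots,e_{t-j})|^a\le C_0\rho^j$ for all $t$ and $j$.

**Theorem 3.** *Assumption 3 implies Assumption 2, with all moments of $L$ finite. Hence the process admits free choice.*

The construction behind Theorem 3 adapts the regeneration schemes for chains with infinite memory of Lalley (1986), Berbee (1987) and Comets, Fernández and Ferrari (2002).

Finally, a consistently learned transformation costs no local power, however slowly it converges.

**Corollary 1.** *Assume the conditions of Theorem 1 or Theorem 2a). Let $\Psi$ be a fixed bounded transformation satisfying (1), and let $\Psi_T$ be order-blind with*

$$\frac1T\sum_{t=1}^T|\Psi_T(X_t)-\Psi(X_t)|^2\xrightarrow{P}0 .$$

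*Then the processes $W_T^2$ computed from $\Psi_T$ and from $\Psi$ differ uniformly by $o_P(1)$, under the null hypothesis and under all contiguous alternatives.*

## 3. Application

We first check Assumption 3 for the two standard families.

**GARCH.** Let $X_t=\sigma_te_t$ be strictly stationary with

$$\sigma_t^2=\omega+\sum_{i=1}^q a_iX_{t-i}^2+\sum_{j=1}^r c_j\sigma_{t-j}^2,\qquad\omega>0,\quad a_i,c_j\ge0 .$$

Suppose that $e_t$ has finite variance and a continuous density $g$ which is unimodal with mode 0. Take

$$\lambda_t=(\sigma_t^2,\dots,\sigma^2_{t-r+1},X_{t-1}^2,\dots,X^2_{t-q+1}).$$

Then $\Phi$ is affine in $\lambda$. Its linear part is block triangular, with a nilpotent block and the companion matrix of $(c_j)$ on the diagonal. Stationarity implies $\sum c_j<1$ (Bougerol and Picard, 1992), so a) holds in a suitable norm.

For $\sqrt\omega\le u\le\sigma\le v$ we have $g(x/\sigma)/\sigma\ge g(x/u)/v$. The right side integrates to $u/v\ge1-(v^2-u^2)/\omega$, which gives b).

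Finally, $\lambda_t$ solves a linear recurrence with i.i.d. random matrices and negative top Lyapunov exponent. A small fractional moment of the product of $j$ such matrices decays geometrically (Berkes, Horváth and Kokoszka, 2003, proof of Lemma 2.3). This gives c).

**ARMA.** Consider a causal and invertible ARMA process. Suppose that the innovations have some finite fractional moment and a continuous density $g$ of bounded variation. Let $\lambda_t$ collect the lagged observations and innovations in the ARMA equation. Then $f(x\mid\lambda)=g(x-m(\lambda))$ with $m$ linear. Invertibility gives a) as above, and causality gives c). Condition b) follows from

$$\int\inf_{u\le m\le v}g(x-m)\,dx\ge1-(v-u)\operatorname{TV}(g).$$

Assumption 2 is preserved if $X_t$ is replaced by $h(X_t,\eta_t)$, with an independent i.i.d. sequence $(\eta_t)$. Rounding and contamination by independent outliers are therefore covered. Table 1 collects some examples.

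| Process | Free choice | Theorem |
|---|---|---|
| GARCH and ARMA as above, possibly rounded or contaminated | yes | 1, 3 |
| Markov chain with $\sum\beta_h<\infty$ and a transition density or a countable state space | yes | 2a) |
| Stable Gaussian VAR(1) with nonsingular stationary covariance | exactly if the innovation covariance is nonsingular | 2 |
| $X_t=(e_t,e_{t-1})$ with continuous i.i.d. $e_t$ | no | 2b) |

*Table 1: Processes with and without free choice.*

For the processes with free choice, the test of Dürre and Fried is valid under (1) for every bounded Borel function $\Psi$ and all symmetric location and scale estimators. This includes discrete data whose sample median does not converge.

One may also estimate the Huber constant, as Wang, Lin, Zhu and Bai (2007) do in estimation problems, or decide on a logarithmic scale from the histogram. One may project on robust principal components, or fit a bounded score function by any order-blind algorithm. No sample splitting is needed.

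The last row of Table 1 is a warning for tests of serial dependence which are applied to vectors of lagged observations. A lag plot of continuous data reveals the time order, since each point shares a coordinate with its successor.

## 4. Summary

For regenerative processes, including the usual GARCH and ARMA models, the bounded transformation in a robust cusum test may be any function of the unordered sample. The kernel estimator automatically supplies the right normalization. For mixing Markov chains this holds exactly when the law of two successive observations is not singular with respect to $\pi\otimes\pi$.

Dürre and Fried treat smooth transformations under strong mixing. Theorem 2b) shows that free choice cannot hold in that whole class. A characterization beyond first order Markov chains remains open, as does the case of growing $s$. Our results are asymptotic, and we have not studied finite sample behaviour.

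## Appendix A. Proofs

We write $b=b_T$ and $k_h=k(h/b)$, and $C$ for constants that do not depend on $T$. Assumption 1 gives

$$|k_{h+1}-k_h|\le \frac Cb,\qquad \sum_h|k_{h+1}-k_h|\le C,\qquad\sum_h|k_{h+2}-2k_{h+1}+k_h|\le \frac Cb.\tag{A.1}$$

For arrays $Y=(Y_t)$ and $\tilde Y=(\tilde Y_t)$, let $S_T(Y)$ be the cusum process and $\hat U(Y,\tilde Y)$ the bilinear version of $\hat U$. Put $\|Y\|_T^2=T^{-1}\sum_t|Y_t|^2$. Unless total variation is specified, distances between laws are bounded Lipschitz distances.

We also need a maximal inequality. Let $P_j$ be the sum of the first $j$ draws without replacement from $N$ numbers with mean 0 and mean square $v$. Then $P_j/(N-j)$ is a martingale and $EP_j^2\le jv$. By Doob's inequality,

$$E\max_{j\le n}P_j^2\le16nv\qquad(n\le N/2).\tag{A.2}$$

We first study fixed blocks in random order.

**Proposition 1.** *For each $T$ take $N$ deterministic blocks of uniformly bounded vectors in $\mathbb R^s$, with lengths $L_i\ge1$ and sums $w_i$. Assume $\sum w_i=0$, $\sum L_i\le T$, $\liminf N/T>0$ and*

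$$\lim_{\ell\to\infty}\limsup_{T\to\infty}\frac1T\sum_iL_i^2\,1\{L_i>\ell\}=0.\tag{A.3}$$

*Concatenate the blocks in a uniformly random order $\sigma$ to a sequence $(y_t)$, and put $V=T^{-1}\sum_iw_iw_i^\top$. Then:*

*a) the distance between the laws of $\big(T^{-1/2}\sum_{i\le Nx}w_{\sigma(i)}\big)_{x\in[0,1]}$ and $V^{1/2}B$ tends to 0;*

*b) $T^{-1}\sum_{t,u}y_ty_u^\top k_{t-u}-V\to0$ in $L^2$.*

*Proof.* By (A.3), $\sum L_i^2=O(T)$ and $\max L_i=o(\sqrt T)$.

a) Passing to subsequences, we may assume $V\to V_0$. A linear combination of the values at $x_1,\dots,x_r$, with coefficient vectors $a_l$, equals $\sum_id_{i,\sigma(i)}$, where

$$d_{ij}=T^{-1/2}\sum_l a_l^\top w_j\big(1\{i\le Nx_l\}-\lfloor Nx_l\rfloor/N\big).$$

The row and column sums of $(d_{ij})$ vanish, $\max|d_{ij}|\to0$, and

$$\frac1{N-1}\sum_{i,j}d_{ij}^2\to\sum_{l,l'}a_l^\top V_0a_{l'}(x_l\wedge x_{l'}-x_lx_{l'}).$$

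Under these conditions Hoeffding's (1951) theorem gives a normal limit with this variance.

Theorem 24.1 of Billingsley (1968) states that the partial sums of randomly permuted numbers converge to a Brownian bridge if the numbers have sum 0, sum of squares tending to 1 and maximal modulus tending to 0. This gives tightness of the coordinates with positive limiting variance. The other coordinates tend to 0 by (A.2), applied from both ends.

b) By (A.1) and (A.3), the pairs $t,u$ in a common block contribute

$$V+O\Big(T^{-1}\sum_iL_i^2\min(1,L_i/b)\Big)=V+o(1).$$

Now let $y_t$ and $z_t$ denote two scalar coordinates. Let $F$ be the sum of $y_tz_uk_{u-t}$ over all $t<u$ in different blocks. It suffices to show

$$|EF|\le C(b+T/b),\qquad\operatorname{Var}F\le CbT.\tag{A.4}$$

We generate the order by sorting independent uniform keys $\zeta_1,\dots,\zeta_N$.

*The mean.* Here $t$ and $u$ label entries of the blocks, irrespective of their random positions. Let $a_t$ be the number of entries after $t$ in its block, and $c_u$ the position of $u$ in its block. Let $G_{ij}$ be the total length of the blocks between blocks $i$ and $j$. Then

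$$EF=\sum_{i\ne j}\sum_{t\in i}\sum_{u\in j}y_tz_u\,\varphi_{ij}(a_t+c_u),\qquad\varphi_{ij}(d)=E[k_{G_{ij}+d};\ \zeta_i<\zeta_j].$$

Take two further independent keys $\zeta,\zeta'$. Let $G$ be the total length of the blocks with keys between them, and put $\varphi(d)=E[k_{G+d};\ \zeta<\zeta']$.

We obtain $\varphi_{ij}$ from $\varphi$ by omitting blocks $i$ and $j$ from $G$. This changes the kernel value by at most $C(L_i+L_j)/b$. A change occurs only if $(\zeta,\zeta')$ contains at most $b+2$ keys, one of which is $\zeta_i$ or $\zeta_j$. That event has probability at most $Cb^2/T^2$. Hence

$$|\varphi_{ij}-\varphi|\le C(L_i+L_j)\,b/T^2 .$$

Fix the relative order of $\zeta_1,\dots,\zeta_N,\zeta$. At most one of the $N+2$ equally likely positions of $\zeta'$ gives $\zeta<\zeta'$ and a prescribed value $G=g$. Thus $P(G=g,\zeta<\zeta')\le C/T$. It follows that $0\le\varphi\le Cb/T$. By (A.1), the second differences of $\varphi$ are bounded by $C/(bT)$.

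Replacing $\varphi_{ij}$ by $\varphi$ and adding the terms $i=j$ now gives

$$EF=\sum_{t,u}y_tz_u\,\varphi(a_t+c_u)+O(b).$$

The bound on the second differences yields

$$|\varphi(a+c)-\varphi(a)-\varphi(c)+\varphi(0)|\le C\,ac/(bT).$$

The terms $\varphi(a_t)$, $\varphi(c_u)$ and $\varphi(0)$ contribute nothing, because $\sum y_t=\sum z_u=0$. The remainder is at most $C(\sum L_i^2)^2/(bT)=O(T/b)$.

*The variance.* Let $F_i$ be the value of $F$ after deleting block $i$ and closing the gap. It does not depend on $\zeta_i$, so the Efron–Stein inequality gives $\operatorname{Var}F\le\sum_iE(F-F_i)^2$.

Number the shortened sequence so that block $i$ was removed between positions 0 and 1. Let $P^*$ be the largest absolute sum of $y$ or $z$ over at most $\lceil b\rceil$ consecutive positions, starting from this place in either direction. The difference $F-F_i$ consists of the terms involving block $i$ and of

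$$\sum_{-b<t\le0}y_t\sum_{u\ge1}z_u\,(k_{u-t+L_i}-k_{u-t}).$$

By (A.1), the last bracket has total variation at most $CL_i/b$ in $u$. Summation by parts bounds the display by $CL_iP^*$. In the same way each entry of block $i$ contributes at most $CP^*$. So $|F-F_i|\le CL_iP^*$.

Read cyclically from $\zeta_i$, in either direction, the other blocks are in uniformly random order. Only the first $n=\lceil b\rceil$ of them enter $P^*$. The mean of their sums is $-w_i/(N-1)$. We apply (A.2) to the complete blocks and bound an incomplete block by its length. Since $L_i^2\le CT$, this gives

$$E(P^*)^2\le C\,\frac nN\sum_jL_j^2+C\,\frac{n^2L_i^2}{N^2}\le Cb .$$

Hence $\operatorname{Var}F\le Cb\sum L_i^2\le CbT$, which proves (A.4). ∎

Let $\mathcal G$ be the set of laws of triples $(Z,U,U^{1/2}B)$, where $Z\in[0,1]$, $U$ is positive semidefinite and $B$ is independent of $(Z,U)$. We say that a process has **property (G)** if the following holds for every order-blind sequence and all $\mathcal M_T$-measurable $Z_T\in[0,1]$:

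> $\hat U$ is tight, and the distance of the law of $(Z_T,\hat U,S_T)$ from $\mathcal G$ tends to 0.

**Proposition 2.** *Property (G) implies free choice.*

*Proof.* Every subsequence has a further subsequence along which $(Z_T,\hat U)$ converges in law to some $(Z,U)$. By (G), $U$ is positive semidefinite and the triple converges to $(Z,U,U^{1/2}B)$, with $B$ independent of $(Z,U)$. By (1), $U$ is almost surely invertible. Therefore $(Z_T,W_T^2)$ converges to $(Z,|B|^2)$.

This proves the weak convergence of $W_T^2$. It also shows that $E[Z_T1\{M_T>q_\alpha\}]-\alpha EZ_T\to0$. For $Z_T=P(M_T>q_\alpha\mid\mathcal M_T)$ we get $EZ_T\to\alpha$ and $EZ_T^2\to\alpha^2$. ∎

**Proposition 3.** *Let Assumption 2 hold, with observations in any standard Borel space.*

*a) The process has property (G).*

*b) For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$, $K$, $s$ and the law of $L$, such that all order-blind $Y,\tilde Y$ bounded by $K$ satisfy*

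$$\limsup_{T\to\infty}P\Big(\|Y\|_T^2\le\delta,\ \ \sup_x|S_T(Y)(x)|+\|\hat U(Y,\tilde Y)\|>\varepsilon\Big)\le\varepsilon .$$

*Proof.* a) Let $N$ be the number of complete cycles up to time $T$. The event $\{N=n\}$ is invariant under permutations of the first $n$ cycles. Hence shuffling the complete cycles uniformly does not change the law of the sample. It also leaves $\Psi_T$ and $Z_T$ unchanged. We may therefore condition on the original series and $\xi$, and study the shuffled sample.

The number $R$ of observations outside the complete cycles is tight, because $\tau_0$ is finite and

$$P(\tau_0\le T,\ T-\tau_N\ge r)\le\sum_{j\ge r}P(L>j).$$

Drop these observations and centre the remaining $Y_t$ by their own mean. This changes $S_T$ by $O(R/\sqrt T)$ and $\hat U$ by $O(Rb/T)$.

By the strong law of large numbers, the centred cycles satisfy the conditions of Proposition 1 almost surely. So $\hat U=V+o_P(1)$, and $\operatorname{tr}V\le4K^2EL^2+o(1)$ almost surely.

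The number of cycles completed by time $Tx$, divided by $N$, tends to $x$ uniformly in probability. An incomplete cycle contributes $O(\max L_i/\sqrt T)=o(1)$ to $S_T(x)$. Since $B$ is continuous, Proposition 1a) carries over to $S_T$. Removing the conditioning, we find that the laws of $(Z_T,\hat U,S_T)$ and $(Z_T,V,V^{1/2}B)$ are at distance $o(1)$.

b) Apply the same argument to the stacked array $(Y,\tilde Y)$. By the Cauchy–Schwarz inequality, the diagonal block $V_Y$ belonging to $Y$ satisfies, for each $\ell$,

$$\operatorname{tr}V_Y\le\ell\,\|Y\|_T^2+4K^2E[L^2;L>\ell]+o(1).$$

The off-diagonal block has norm at most $(\operatorname{tr}V_Y\operatorname{tr}V_{\tilde Y})^{1/2}$. Choose $\ell$ large and then $\delta$ small. ∎

Propositions 2 and 3 prove **Theorem 1**. For Markov chains we need the following special case of the results of Han and Niles-Weed (2024). We include their short argument.

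**Proposition 4.** *Let $\kappa_1,\dots,\kappa_n\le1+\varepsilon$ be densities with respect to a probability measure $\Gamma$, where $\varepsilon\le1/2$, and let $\bar\kappa$ be their average. Draw independently once from each $\kappa_i$ and shuffle the draws uniformly. The result is within $\sqrt\varepsilon$ in total variation of an i.i.d. sample from $\bar\kappa$.*

*Proof.* Put $A_{ij}=n^{-1}\int\kappa_i\kappa_j/\bar\kappa\,d\Gamma$. Expanding the square of the likelihood ratio shows that the χ²-divergence satisfies

$$1+\chi^2=\frac{n^n}{n!}\operatorname{per}A .$$

The matrix $A$ is positive semidefinite and doubly stochastic, with trace at most $1+\varepsilon$. So its eigenvalues satisfy $\mu_1=1$ and $\sum_{i\ge2}\mu_i\le\varepsilon$. Let $\gamma$ be a circular complex Gaussian vector with covariance $A$. By Wick's formula and the inequality of arithmetic and geometric means,

$$\frac{n^n}{n!}\operatorname{per}A=\frac{n^n}{n!}E\prod_i|\gamma_i|^2\le\frac{E|\gamma|^{2n}}{n!}=\sum_{j_1+\dots+j_n=n}\prod_i\mu_i^{j_i}\le\prod_{i\ge2}\frac1{1-\mu_i}\le\frac1{1-\varepsilon}.$$

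The total variation distance is at most $\frac12\sqrt{\chi^2}\le\sqrt\varepsilon$. ∎

**Proof of Theorem 2a).** We erase certain short stretches of the chain, called links, so that the rest is regenerative. We then show that the unordered links say almost nothing about the rest. Finally we show that the links contribute little to the statistic.

Fix $\varepsilon\in(0,1/2)$ and define $\eta$ by $1+\varepsilon=(1-3\eta)^{-1}$. In this proof the constants $C$ do not depend on $\varepsilon$. We write $\pi_I=\pi(\cdot\mid I)$.

*Step 1: a minorization.* There are $\delta_0>0$ and a set $A$ of positive $\pi\otimes\pi$-measure with $\pi_2\ge\delta_01_A\,\pi\otimes\pi$. Martingale convergence along products of finite partitions gives sets $I,J$ of positive measure with $(\pi_I\otimes\pi_J)(A)>1-\eta$. Hence the following sets have positive measure:

$$I'=\{x\in I:\pi_J\{y:(x,y)\in A\}\ge1-\eta\},\qquad J'=\{z\in J:\pi_I\{y:(y,z)\in A\}\ge1-\eta\}.$$

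Let $\Gamma$ be the law of $(X_1,\dots,X_m)$ given $X_1\in J$ and $X_m\in I$. Since $\beta_h\to0$, we can fix $m$ so large that $\Gamma$ is well defined and the law of its two end points is within $\eta$ of $\pi_J\otimes\pi_I$ in total variation. For $x\in I'$ and $z\in J'$ put

$$A_{x,z}=\{g=(g_1,\dots,g_m):(x,g_1)\in A,\ (g_m,z)\in A\},\qquad\kappa_{x,z}=1_{A_{x,z}}/\Gamma(A_{x,z}).$$

Then $\Gamma(A_{x,z})\ge1-3\eta$, so $\kappa_{x,z}\le1+\varepsilon$. Apply the bound for $\pi_2$ to the first and the last transition. For some $c\in(0,\varepsilon]$ we obtain

$$P\big(X_0\in dx,\ (X_1,\dots,X_m)\in dg,\ X_{m+1}\in dz\big)\ \ge\ c\,\pi_{I'}(dx)\,\kappa_{x,z}(g)\Gamma(dg)\,\pi_{J'}(dz).\tag{A.5}$$

*Step 2: three regenerative processes.* Let $r\le1$ be the density of the right side of (A.5) with respect to the left side. At each grid time $t=1,m+2,2m+3,\dots$ declare $(X_{t+1},\dots,X_{t+m})$ a **link** with probability $r(X_t,\dots,X_{t+m+1})$, independently given the chain.

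Colour the links independently. Colour 1 has probability $\theta\in(0,1/3]$, to be chosen below. Colours 2 and 3 have probability $1/3$ each. All remaining links and times get colour 0.

For $j\in\{1,2,3\}$ let $X^{(j)}_t$ be a dummy symbol $*$ if $t$ has colour $j$. Otherwise let it be the pair of $X_t$ and the colour of $t$.

By (A.5), the state after a link has law $\pi_{J'}$, independently of everything before the link. By the Markov property, $X^{(j)}$ therefore consists of an initial piece followed by independent and identically distributed cycles, each ending with $m$ dummy symbols. Moreover, given $X^{(j)}$, the erased links are independent. Each has density $\kappa_{x,z}$, where $x$ and $z$ are its two neighbouring states.

The cycle length $L$ is square integrable. To see this, let $u(n)$ be the probability that $n$ successive grid times produce no link of colour $j$. Ergodicity gives $u(n)\to0$, and mixing gives $u(3n)\le u(n)^2+\beta_n$. Thus, for large $i$,

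$$3^{i+1}u(3^{i+1})\le\tfrac12\,3^iu(3^i)+3^{i+1}\beta_{3^i}.$$

Both $u$ and $\beta$ are nonincreasing, so Cauchy condensation gives $\sum u(n)<\infty$. In the two-sided stationary version, decompose according to the last link of colour $j$ before the $n$ grid times. This shows that $u(n)$ is a positive constant times $E(L/(m+1)-n)_+$. Hence $EL^2<\infty$.

For $j=2,3$ the law of $L$ does not depend on $\theta$.

*Step 3: the unordered links are nearly uninformative.* Fix $j$. Let $\kappa_0,\kappa_1,\dots$ be the conditional densities of the successive links of colour $j$. For $i\ge1$, $\kappa_i$ is a function of cycles $i$ and $i+1$. So $(\kappa_i)_{i\ge1}$ is stationary and 1-dependent.

Put $\kappa_*=E\kappa_1$ and $\|h\|_*^2=\int h^2/\kappa_*\,d\Gamma$. Since $\kappa_1^2\le(1+\varepsilon)\kappa_1$, we have $E\|\kappa_1-\kappa_*\|_*^2\le\varepsilon$. Doob's inequality, applied to the even and the odd indices, gives

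$$E\max_{l\le n^*}\Big\|\sum_{i=1}^l(\kappa_i-\kappa_*)\Big\|_*^2\le8n^*\varepsilon.\tag{A.6}$$

Let $n$ be the number of links of colour $j$ completed by time $T$. It is a function of $X^{(j)}$. With $n^*=2T/EL$, it lies in $[n^*/4,n^*]$ with probability tending to one.

Condition on $X^{(j)}$ and shuffle these $n$ links. We change their law in three steps and record the cost in total variation.

1. Replace $\kappa_0$ by $\kappa_*$. This costs at most $\varepsilon$, since both densities are bounded by $1+\varepsilon$.
2. Replace the shuffled links by an i.i.d. sample from their average density $\bar\kappa$. By Proposition 4 this costs at most $\sqrt\varepsilon$.
3. Replace $\bar\kappa$ by $\kappa_*$. By Pinsker's inequality this costs at most $(n\|\bar\kappa-\kappa_*\|_*^2/2)^{1/2}$. By (A.6), the expected cost is at most $4\sqrt\varepsilon+o(1)$.

The sample ends inside a link with probability at most $c\le\varepsilon$. Apart from this event, the unordered sample consists of the proper entries of $X^{(j)}_1,\dots,X^{(j)}_T$ and the entries of the $n$ links.

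After the replacement, these links are the first $n$ terms of an i.i.d. sequence independent of $X^{(j)}$. We make this sequence part of the randomization $\xi$. The number $n$ is determined by the number of dummy symbols. Hence $\Psi_T$ and $Z_T$ become order-blind for $X^{(j)}$. We have proved:

> (∗) Consider arrays of the form $\Psi_T(X_t)\,1\{t\text{ has a colour in }D\}$ with $j\notin D$. Their joint law with $Z_T$ is within $C\sqrt\varepsilon+o(1)$, in total variation, of the law of order-blind quantities for the regenerative process $X^{(j)}$.

*Step 4: conclusion.* Let $Y^j$ be the array $Y$ set to zero outside colour $j$, and let $Y^\circ=Y-Y^1$. We have $S_T(Y)-S_T(Y^\circ)=S_T(Y^1)$ and

$$\hat U(Y,Y)-\hat U(Y^\circ,Y^\circ)=\hat U(Y^1,Y-Y^2)+\hat U(Y^\circ-Y^2,Y^1)+\hat U(Y^1,Y^2)+\hat U(Y^2,Y^1).$$

The arrays in the first two terms vanish on colour 2. Those in the last two terms vanish on colour 3.

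Take $\delta$ from Proposition 3b) for $X^{(2)}$ and $X^{(3)}$. It does not depend on $\theta$. Since $E\|Y^1\|_T^2\le K^2\theta$, we can now fix $\theta$ so that $P(\|Y^1\|_T^2>\delta)\le\varepsilon$ for all $T$. By (∗) with $j=2,3$,

$$\sup_x|S_T(Y)(x)-S_T(Y^\circ)(x)|+\|\hat U(Y,Y)-\hat U(Y^\circ,Y^\circ)\|\le C\varepsilon$$

outside an event of probability $C\sqrt\varepsilon+o(1)$.

Finally apply (∗) with $j=1$ and Proposition 3a) to $Y^\circ$. It follows that the law of $(Z_T,\hat U,S_T)$ is within $C\sqrt\varepsilon+o(1)$ of $\mathcal G$, and that

$$\lim_{v\to\infty}\limsup_{T\to\infty} P(\|\hat U\|>v)\le C\sqrt\varepsilon .$$

Since $\varepsilon$ was arbitrary, property (G) holds, and Proposition 2 applies. ∎

**Proof of Theorem 2b).** Choose a set $H$ with $\pi_2(H)=1$ and $(\pi\otimes\pi)(H)=0$. The measure $\pi$ has no atom $a$, because the restriction of $\pi_2$ to $\{a\}\times\mathbb R^p$ would be nonzero and absolutely continuous. We may therefore enlarge $H$ so that it is symmetric and contains the diagonal.

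Extend the series to $t\in\mathbb Z$. Join distinct times $t,u$ by an edge if $(X_t,X_u)\in H$. Successive times are joined almost surely, and times at distance $h$ are joined with probability at most $\beta_h$. So all degrees are finite. The expected number of edges with $t\le\lfloor T/2\rfloor<u$ is at most $\sum h\beta_h<\infty$.

Let $\Delta_T$ be the sum of the degrees of all end points of these crossing edges. It is finite, and by stationarity its law does not depend on $T$.

Consider all functions from the set of observed values to $\{-1,1\}$ that give each sign to at least $T/3$ observations. Let $\Psi_T$ be one which minimizes

$$\#\{1\le t<u\le T:\ (X_t,X_u)\in H,\ \Psi_T(X_t)\ne\Psi_T(X_u)\}.$$

Break ties by the lexicographic order of the values. Put $\Psi_T=1$ at unobserved values, and also if there is no candidate. This rule is order-blind.

Compare it with the function that equals $1$ exactly on $\{X_1,\dots,X_{\lfloor T/2\rfloor}\}$. Since $H$ contains the diagonal, its signs differ from the exact split into halves only at end points of crossing edges. So this function is a candidate with probability tending to one, and its count is at most $\Delta_T$. Consequently the number $\varrho$ of runs of constant sign in $Y_1,\dots,Y_T$ is $O_P(1)$.

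When a candidate exists, $|\bar Y|\le1/3$, so $2/3\le|Y_t-\bar Y|\le4/3$. The longest run then gives

$$\sup_x|S_T(x)|\ge\frac{\sqrt T}{3\varrho}.$$

For all but $O(b\varrho)$ times $t$, the window $(t-b,t+b)$ lies within one run. Hence

$$\big(4/9-O(b\varrho/T)\big)\sum_hk_h\ \le\ \hat U\ \le\ Cb .$$

Since $\sum_hk_h\sim b\int k$ and $\int k>0$, we get $\hat U\to\infty$ in probability, so (1) holds. With probability tending to one, $M_T\ge T/(Cb\varrho^2)$, and this bound tends to infinity in probability. ∎

**Proof of Theorem 3.** Let $H_t$ be $f(X_t\mid\lambda_t)$ times an independent uniform variable on $[0,1]$, and put $O_t=(X_t,H_t)$. Let $\mathcal F_t$ be generated by $(\lambda_u)_{u\le t}$ and $(O_u)_{u<t}$. Given $\mathcal F_t$, the pair $O_t$ has Lebesgue density $1\{0\le h\le f(x\mid\lambda_t)\}$.

*Trials.* Fix $\lambda^*$ in the support of $\lambda_0$, and $r>0$ with $2C_0r/(1-\rho)\le1/2$. Let $A$ be the closed ball in $\Lambda$ with centre $\lambda^*$ and radius $r$. Put

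$$A_{t,t}=A,\qquad A_{t,u+1}=\Phi(A_{t,u},X_u),$$

so that $\operatorname{diam}A_{t,u}\le2r\rho^{u-t}$. The **trial** started at $t$ fails at the first $u\ge t$ with

$$H_u>\inf_{\lambda\in A_{t,u}}f(X_u\mid\lambda).$$

Let $E_t$ be the event that it never fails. This event depends only on $O_t,O_{t+1},\dots$.

On $\{\lambda_t\in A\}$ we have $\lambda_u\in A_{t,u}$ for all $u\ge t$. Two facts follow, conditionally on $\mathcal F_t$.

1. By Assumption 3b), the trial fails at $u$ with probability at most $2C_0r\rho^{u-t}$. So $E_t$ has probability at least $1/2$.
2. The law of $(O_t,O_{t+1},\dots)$, restricted to $E_t$, is a fixed measure $\nu$. Indeed, on the set where no failure occurs up to $u$, the density of $(O_t,\dots,O_u)$ equals 1 for every $\lambda_t\in A$. Now let $u\to\infty$.

*Regeneration times.* Run trials one after another. Each starts at the first positive time $u$ after the previous failure, if any, with $\lambda_u\in A$. Let $t_1$ be the start of the first trial that never fails.

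Given $t_i$, repeat this scheme at times $u>t_i$, but with the starting condition $A_{t_i,u}\subset A$. This defines $t_{i+1}$. The difference $t_{i+1}-t_i$ is a fixed function of $(O_{t_i},O_{t_i+1},\dots)$. The estimates below show that all these times are finite.

Let $D_{t,u}$ be the event that the trial from $t$ has not failed before $u$, and that $u$ is a starting time in the scheme launched from $t$. It is determined by $O_t,\dots,O_{u-1}$. On this event $A_{t,v}\subset A_{u,v}$ for $v\ge u$, so $E_u$ implies $E_t$. Therefore

$$\{t_1=u_1,\dots,t_n=u_n\}=D_{u_1}\cap D_{u_1,u_2}\cap\dots\cap D_{u_{n-1},u_n}\cap E_{u_n},$$

where $D_{u_1}$ says that $u_1$ is a starting time in the initial scheme.

The intersection of the $D$-events belongs to $\mathcal F_{u_n}$ and implies $\lambda_{u_n}\in A$. By fact 2, the sequence from $t_n$ on has the normalized law $\nu$. It is independent of $t_1,\dots,t_n$ and of the earlier observations. So the times $\tau_i=t_{i+1}-1$ give independent and identically distributed cycles, independent of the initial piece.

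*Moments.* Use Assumption 3c) at $j=\lfloor\sqrt\ell\rfloor$ times spaced $j$ apart. For large $j$, the approximations $h_j$ lie within $r/4$ of $\lambda^*$ independently, each with probability at least some $c>0$. Markov's inequality for the approximation errors then gives

$$P\big(|\lambda_t-\lambda^*|>r/2\text{ for }t=1,\dots,\ell\big)\le(1-c)^j+Cj\rho^j.\tag{A.7}$$

The law of $L$ is that of the time produced by the scheme launched from 0, conditioned on $\{\lambda_0\in A\}\cap E_0$. This event has positive probability, so it suffices to bound the tail on $\{\lambda_0\in A\}$. There every trial of the scheme starts with $\lambda_u\in A$. Also, $|\lambda_u-\lambda^*|\le r/2$ implies $A_{0,u}\subset A$ as soon as $\rho^u\le1/4$.

Let $\ell=\lfloor\sqrt n\rfloor$ be large. If the scheme needs more than $n$ steps, then at least one of the following occurs.

- The event in (A.7) occurs on an interval starting in $[0,n]$.
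- A trial started by time $n$ fails after more than $\ell$ steps. By fact 1, this has probability at most $Cn\rho^\ell$.
- The first $\lfloor\ell/4\rfloor$ trials all fail. By fact 1, this has probability at most $2^{-\lfloor\ell/4\rfloor}$.

All three probabilities decay faster than any power of $n$. The same estimates apply to the initial scheme. ∎

**Proof of Corollary 1.** The array $D_t=\Psi_T(X_t)-\Psi(X_t)$ is order-blind, and $\|D\|_T\to0$ in probability. Under Assumption 2, Proposition 3b) gives

$$\sup_x|S_T(D)(x)|\xrightarrow{P}0,\qquad\hat U(D,\tilde Y)\xrightarrow{P}0$$

for every order-blind $\tilde Y$.

In the Markov case, split $D$ and $\tilde Y$ by colour. Each pair of colours avoids some $j\in\{1,2,3\}$, so (∗) and Proposition 3b) apply to each term. Letting $\varepsilon\to0$ gives the same conclusion.

Hence the two cusum processes differ by $o_P(1)$, and so do the two covariance estimators. Both cusum processes are tight by (G). Together with (1), this proves the claim under the null hypothesis. Convergence to zero in probability is preserved under contiguity. ∎
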